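# On Exceptional Sets in Deep ReLU Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Steffen Goebbels showed that the error bound of Shen, Yang, and Zhang for deep ReLU networks on $[0,1]^d$ is sharp in the sup-norm for a single function. This paper asks at which points such a counterexample can resist approximation. It can do so almost everywhere. However, every continuous function is approximated faster than any power of the depth on a compact set of full Hausdorff dimension. The size of these exceptional sets is determined. When the width $N$ grows as a power of the depth $L$, every continuous function admits the error $N^{-(\lambda-o(1))L}$, $0<\lambda\le1$, on a set of dimension at least $d-\lambda$, and this is best possible for Lipschitz functions. At polynomial rates the size has a jump: for any exponent beyond that of the uniform bound, Hölder continuity guarantees no larger sets than mere continuity. For fixed depth $L$, the rate $N^{-v}$ corresponds to codimension $(1+o(1))v/L$ as $L\to\infty$.

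**Keywords** Neural Networks · Pointwise Convergence Rates · Counterexamples · Exceptional Sets · Hausdorff Dimension

**Mathematics Subject Classification (2020)** 41A25 · 41A46 · 28A78 · 68T07

## 1 Introduction

The approximation error of a neural network is usually measured by a norm on the whole domain. A lower bound in the sup-norm then says that each network misses the target somewhere. It leaves open whether the networks converge much faster at most points, or on a thin set to which the inputs happen to be confined.

Let $I:=[0,1]^d$ and $\sigma(t):=\max\{t,0\}$. The space $V_{N,L}$ consists of the real-valued functions on $I$ that are computed by $\sigma$-activated feedforward networks with at most $L$ hidden layers of at most $N$ neurons each. Weights and biases are arbitrary real numbers. For $f\in C(I)$ and $K\subseteq I$ let

$$E_{N,L}(f,K):=\inf_{\Phi\in V_{N,L}}\ \sup_{x\in K}|f(x)-\Phi(x)|.$$

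The modulus of continuity is denoted by $\omega(f,\delta)$, and $f\in\operatorname{Lip}\alpha$ means $\omega(f,\delta)=O(\delta^\alpha)$.

Width and depth are coupled as in [7]. For $\gamma\ge0$ and an integer $M\ge3$ with $dM^{1/d}\le M$, put

$$N_n:=3^{d+3}\big(M\lfloor1+n^\gamma\rfloor+2\big),\qquad L_n:=(29+2d)n,$$

and abbreviate $V_n:=V_{N_n,L_n}$ and $E_n:=E_{N_n,L_n}$. Let $P_n:=n^{2\gamma+2}(1+\ln n)$ if $\gamma>0$, and $P_n:=n^2$ if $\gamma=0$. The theorem of Shen, Yang, and Zhang [19] gives

$$E_n(f,I)\le C\,\omega(f,\varphi(n)),\qquad \varphi(n):=P_n^{-1/d},\tag{1}$$

see [7, (3), (4)]. Now let $\omega$ be an abstract modulus, i.e., continuous, increasing, subadditive, and zero only at zero, with

$$\lim_{\delta\to0+}\omega(\delta)/\delta=\infty.\tag{2}$$

Goebbels [7] proved that some $f$ with $\omega(f,\delta)=O(\omega(\delta))$ satisfies $E_n(f,I)\ne o(\omega(\varphi(n)))$.

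The bound (1) has since been extended to all Hölder classes and to bounded weights [14], and lower bounds for function classes are known in $L^p$ norms [1,20]. Individual and generic hard functions are obtained in [8,13,17] under complexity restrictions such as quantized weights. In all these results, the norm is fixed before the function is chosen. On subsets of the cube, the known direct estimates replace $d$ by the Minkowski dimension of the subset [15,16]. They are polynomial and do not improve the exponent on sets of dimension $d$.

For sublinear error functionals, a classical next step after condensing a counterexample is to condense it over a set of points [6]. The corresponding question for networks does not seem to have been studied: *how large can the set of points be on which a sequence of networks converges faster than (1)?* The set depends on both the function and the networks. The following sections answer the question by dimension formulas, in the manner of Jarník's theorem in Diophantine approximation.

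Several known ideas enter the proofs. Large exceptional sets are obtained by intersecting the graph of $f$ with a random graph and estimating an energy, as is done for Brownian motion in [2]. Related Hölder restrictions of continuous functions are constructed in [10,12]. The random graph is evaluated by bit extraction [3,4], and its fast approximation resembles that of the Takagi class in [5]. Random hard functions were used in [8,11], and the count of linear pieces along a line is taken from [21]. The main additional ingredient is a covering argument that compares networks of many different sizes at the same point.

## 2 Size of Exceptional Sets

Lebesgue measure is denoted by $|\cdot|$. The first theorem strengthens [7, Theorem 1] to almost all points.

**Theorem 1** *Let $\gamma\ge0$, and let $\omega$ satisfy (2). There is a function $f$ with $\omega(f,\delta)=O(\omega(\delta))$ such that, for every sequence $\Phi_n\in V_n$,*

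$$\limsup_{n\to\infty}\frac{|f(x)-\Phi_n(x)|}{\omega(\varphi(n))}>0\quad\text{for almost every }x\in I.$$

*If $\omega(\delta)=\delta^\alpha$, $0<\alpha<1$, then in addition $\liminf_n E_n(f,K)/\varphi(n)^\alpha>0$ for every $K\subseteq I$ with $|K|>0$.*

A finer scale is needed to compare null sets. A *rate function* is a concave, increasing, unbounded function $\psi$ on $[0,\infty)$ with $0\le\psi(t)\le t$. It has Lipschitz constant at most one. Let $\mathcal D_j$ be the family of closed dyadic subcubes of $I$ of *level* $j$, i.e., with side $2^{-j}$. Given $\theta\ge0$, assign to $Q\in\mathcal D_j$ the *cost*

$$|Q|\,2^{\theta\psi(j)}.$$

The codimension $\operatorname{codim}_\psi X$ is the supremum of all $\theta$ for which $X$ has countable dyadic covers of arbitrarily small total cost, with $\sup\emptyset:=0$. There are two main examples.

- For $\psi(t)=\lambda t$ and $X\neq\emptyset$, one has $\operatorname{codim}_\psi X=(d-\dim_HX)/\lambda$, where $\dim_H$ is the Hausdorff dimension.
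- The costs $|Q|(1+j)^\theta$ define the *logarithmic codimension* $\operatorname{logcodim}X$ in the same way. For $\psi_v(t):=\min\{t,v\log_2(1+t)\}$, one has $\operatorname{logcodim}X=v\operatorname{codim}_{\psi_v}X$.

If $\psi(t)=o(t)$, then every set of finite $\psi$-codimension has Hausdorff dimension $d$.

**Theorem 2** *For every $f\in C(I)$ and every rate function $\psi$, there is a compact set $K\subseteq I$ with $\operatorname{codim}_\psi K\le1$ such that, for all $N\ge4$ and $L\ge1$,*

$$E_{N,L}(f,K)\le12\,(1+\psi(t))^2\,2^{-\psi(t)},\qquad t:=L(\lfloor\log_2N\rfloor-1).\tag{3}$$

The right side depends neither on $d$ nor on $f$. Width four already gives the error $O(L^22^{-\lambda L})$ on a set of dimension at least $d-\lambda$. For each $0<\beta<1$, it gives the error $O(L^22^{-L^\beta})$ on a set of dimension $d$. Thus, no function is a counterexample on all sets of full dimension.

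The next theorem shows that these sets have the best possible size. Put $t_n:=L_n\log_2N_n$. For a sequence $\Phi_n\in V_n$ let

$$X_\psi(f,(\Phi_n)):=\big\{x\in I:\ |f(x)-\Phi_n(x)|\le2^{-(1-o(1))\psi(t_n)}\big\}.$$

In such sets, the $o(1)$ term refers to $n\to\infty$ and may depend on $x$.

**Theorem 3** *Extrema are taken over all sequences $\Phi_n\in V_n$.*

*(a) Let $\gamma\ge0$, $0<\alpha\le1$, and $u:=\alpha(2\gamma+2)/d$. There is a function $f\in\operatorname{Lip}\alpha$ such that, for all $v>0$,*

$$\min_{(\Phi_n)}\ \operatorname{logcodim}\big\{x:|f(x)-\Phi_n(x)|\le n^{-v+o(1)}\big\}=\begin{cases}0,&v\le u,\\ v,&v>u.\end{cases}\tag{4}$$

*(b) Let $\gamma>0$. For each rate function with $\psi(t)/\ln t\to\infty$, there is a function $f\in\operatorname{Lip}1$ with*

$$\min_{(\Phi_n)}\ \operatorname{codim}_\psi X_\psi(f,(\Phi_n))=1.$$

*Moreover, a single $f\in\operatorname{Lip}1$ satisfies, for all $0<\lambda\le1$,*

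$$\max_{(\Phi_n)}\ \dim_H\big\{x:|f(x)-\Phi_n(x)|\le N_n^{-(\lambda-o(1))L_n}\big\}=d-\lambda.\tag{5}$$

The number $u$ is the exponent that (1) provides for $\operatorname{Lip}\alpha$. One might expect the codimension in (4) to grow continuously from zero, like $v-u$. Instead, it jumps to the value $v$ that Theorem 2 guarantees without any smoothness.

When the depth is a fixed number $L\ge29+2d$ and the width $n$ grows, the optimal uniform exponent on $\operatorname{Lip}\alpha$ is $2\alpha/d$, whatever the value of $L$ [19]. The exceptional sets do depend on $L$.

**Theorem 4** *Let $0<\alpha\le1$. There is a function $f\in\operatorname{Lip}\alpha$ such that, for each $v>2\alpha/d$, the numbers*

$$\Delta_L:=\sup_{(\Phi_n),\ \Phi_n\in V_{n,L}}\dim_H\big\{x:|f(x)-\Phi_n(x)|\le n^{-v+o(1)}\big\}$$

*satisfy $\Delta_L\ge d-v/L$ for $L\ge v$, and $\lim_{L\to\infty}L(d-\Delta_L)=v$.*

## 3 Proof of Theorem 1

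Constants $C$ may change from line to line and may depend on the parameters fixed in each proof. Clipping to $[-c,c]$ is written as

$$[t]_c:=\sigma(t+c)-\sigma(t-c)-c.$$

The pseudo-dimension $\operatorname{Pdim}$ of a function class is the VC dimension of its subgraphs. It does not increase if a fixed function is added to all members, or if they are composed with a fixed monotone function. Three published facts are used.

- For $N\ge2$, one has $\operatorname{Pdim}(V_{N,L})\le C\min\{N^2L^2\ln(NL),N^3L^2\}$, see [3, Theorems 7 and 10] and [22, Section 3]. In particular, $\operatorname{Pdim}(V_n)\le CP_n$.
- A class of measurable functions $I\to[-B,B]$ with pseudo-dimension at most $D$, $D\ge1$, has an $L^1(I)$-net of radius $\varepsilon\le B$ with at most $(2B/\varepsilon)^{CD}$ elements [9, Theorem 6].
- A class with pseudo-dimension at most $D$ produces at most $(m+1)^D$ outcomes in $m$ given comparisons of function values with thresholds [18].

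All counterexamples come from one random series. For $S\in\mathcal D_i$ let $\Lambda_S(x):=\sigma(1-2^i\operatorname{dist}_\infty(x,S))$. Let the coefficients $\xi_S$ be independent and uniformly distributed on $[0,1]$. For a summable sequence $a_i\ge0$ put

$$f:=\sum_{i\ge1}a_iF_i,\qquad F_i:=\sum_{S\in\mathcal D_i}\xi_S\Lambda_S.\tag{6}$$

For all values of the coefficients,

$$0\le F_i\le3^d,\qquad\omega(F_i,\delta)\le C\min\{1,2^i\delta\}.\tag{7}$$

Fix a level $i$ with $a_i>0$ and a number $0<\tau\le1$. A cube $S\in\mathcal D_i$ is called *heavy* for a Borel set $\Gamma\subseteq I\times\mathbb R$ if

$$|\{x\in S:(x,f(x))\in\Gamma\}|>\frac{|\Gamma\cap(S\times\mathbb R)|}{\tau a_i}.\tag{8}$$

**Lemma 1** *Let $h\ge\tau2^{di}$. Fix all coefficients outside level $i$, and fix a family of at most $e^h$ sets $\Gamma$. With probability at least $1-2^de^{-h}$, none of these sets has more than $2^{d+2}h$ heavy cubes.*

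*Proof* Split $\mathcal D_i$ into $2^d$ classes according to the parities of the cube indices. Consider one class and one set $\Gamma$, and also condition on the coefficients of the other classes. On a cube $S$ of the chosen class, $f$ is a fixed function plus the constant $a_i\xi_S$. By Fubini's theorem, the left side of (8) has expectation at most $|\Gamma\cap(S\times\mathbb R)|/a_i$.

The cubes of the class are therefore heavy independently, each with probability at most $\tau$. The number $Y$ of heavy ones satisfies $\mathbb Ee^Y\le\exp(2\tau2^{di})\le e^{2h}$, so that $\mathbb P(Y>4h)\le e^{-2h}$. A union bound over the classes and the sets $\Gamma$ completes the proof. □

*Proof (of Theorem 1)* By (2), there is an infinite set $T\subseteq\mathbb N$ such that, from each element $i$ to the next, $\omega(2^{-i})$ is at least halved and $2^i\omega(2^{-i})$ is at least doubled. For $\omega(\delta)=\delta^\alpha$, choose an arithmetic progression. Put $a_i:=\omega(2^{-i})$ for $i\in T$ and $a_i:=0$ otherwise.

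Split (6) at $2^{-i}=\delta$. By (7) and the inequality $\omega(s)/s\le2\omega(\delta)/\delta$ for $s\ge\delta$, two geometric series give $\omega(f,\delta)\le C\omega(\delta)$.

Fix $\tau\in\{1,1/2,1/3,\dots\}$ and $i\in T$. Condition on all levels other than $i$, and write $f=g+a_iF_i$. The class

$$\big\{[(\Phi-g)/a_i]_{3^d+1}:\Phi\in V_n\big\}$$

has an $L^1$-net of radius $\tau^3$ with at most $\exp(C_\tau P_n)$ elements. For large $i$, let $n=n(i)$ be the largest index with $C_\tau P_n\le h:=\tau2^{di}$. Since $P_{n+1}=O(P_n)$, one has $\varphi(n(i))=O(2^{-i})$, and hence

$$\omega(\varphi(n(i)))\le C'_\tau a_i.\tag{9}$$

For each element $G$ of the net, take

$$\Gamma_G:=\{(x,y):|y-g(x)-a_iG(x)|\le2\tau^2a_i\},\qquad|\Gamma_G|=4\tau^2a_i.$$

By Lemma 1, with probability at least $1-2^de^{-h}$, every set $\{|F_i-G|\le2\tau^2\}$ has measure at most $2^{d+2}\tau+4\tau$.

Let $\Phi\in V_{n(i)}$, and let $G$ be a net element nearest to its clipped function. If $|f(x)-\Phi(x)|<\tau^2a_i$, then the clipping is inactive at $x$. Thus either $|F_i(x)-G(x)|\le2\tau^2$, or the clipped function differs from $G$ by more than $\tau^2$ at $x$. The latter happens on a set of measure at most $\tau$. Consequently,

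$$\sup_{\Phi\in V_{n(i)}}\big|\{x:|f(x)-\Phi(x)|<\tau^2a_i\}\big|\le(2^{d+2}+5)\tau.\tag{10}$$

The left side is lower semicontinuous in $f$, so (10) is a measurable event and the conditioning can be removed. By the Borel–Cantelli lemma, almost every $f$ satisfies (10) for each $\tau$ and all sufficiently large $i\in T$. Fix such an $f$.

By (9), a point with $|f(x)-\Phi_n(x)|=o(\omega(\varphi(n)))$ lies in the set of (10) with $\Phi=\Phi_{n(i)}$ for all large $i\in T$. By Fatou's lemma, these points have measure at most $(2^{d+2}+5)\tau$ for each $\tau$, hence measure zero.

If $|K|>0$, choose $\tau$ with $(2^{d+2}+5)\tau<|K|$. Then $E_{n(i)}(f,K)\ge\tau^2a_i$ for large $i\in T$. For $\omega(\delta)=\delta^\alpha$, consecutive nonzero $a_i$ have a fixed ratio. The second assertion follows from (9) and the monotonicity of $E_n$. □

## 4 Proof of Theorem 2

Let

$$Z:=\{z\in[0,1]:\operatorname{dist}(2^jz,\mathbb Z)\ge1/(4j^2)\text{ for all }j\ge1\}.$$

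This set is compact, contains no dyadic rational, and has measure at least $1-\pi^2/12>0$. Each dyadic cube meets $Z^d$ in a relatively open and closed set. In particular, the $j$th binary digit $\beta_j(x)$ of the first coordinate $x_1$ is continuous on $Z^d$.

The positions $j_m:=\min\{j\in\mathbb N:\psi(j)\ge m\}$ increase strictly because $\psi$ has Lipschitz constant at most one. For numbers $\zeta_m\in[0,1]$ define

$$g(x):=\sum_{m\ge1}m^22^{-m}\zeta_m\,\beta_{j_m}(x),\qquad x\in Z^d.$$

It is shown first that networks approximate $g$ quickly, and then that $f-g$ is constant on a large set for suitable $\zeta_m$.

*Approximation of $g$.* Let $b:=\lfloor\log_2N\rfloor-1$, $t=Lb$, and $\eta:=1/(4t^2)$. Layer $l$ receives the fractional part $r$ of $2^{(l-1)b}x_1$ and a nonnegative partial sum of $g$. Two neurons pass on these values. Another $2(2^b-1)$ neurons provide

$$\mathbf 1[2^br>k]=\frac{\sigma(2^br-k+\eta)-\sigma(2^br-k)}{\eta},\qquad1\le k<2^b.$$

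This identity holds on $Z^d$ by the definition of $Z$. The next $b$ digits, the new fractional part, and the new partial sum are affine functions of these $2^{b+1}\le N$ neurons.

Hence a function in $V_{N,L}$ agrees on $Z^d$ with the sum of all terms of $g$ with $j_m\le t$. With $k:=\lfloor\psi(t)\rfloor+1$, the remaining terms add up to at most

$$\sum_{m\ge k}m^22^{-m}=2^{1-k}(k^2+2k+3)\le12(1+\psi(t))^22^{-\psi(t)}.$$

Adding $y$ to the output bias proves (3) for every nonempty level set

$$K=\{x\in Z^d:f(x)-g(x)=y\}.\tag{11}$$

*Choice of the coefficients.* For $x,x'\in Z^d$ let

$$k(x,x'):=\sum_{m\ge1}\frac{2^{dj_m-m}}{m}\,\mathbf 1[x,x'\text{ lie in the same cube of }\mathcal D_{j_m}],$$

and put

$$Y_\varepsilon:=\frac1\varepsilon\iint_{Z^d\times Z^d}k(x,x')\,\mathbf 1\big[|(f-g)(x)-(f-g)(x')|\le\varepsilon\big]\,dx\,dx'.$$

Choose the $\zeta_m$ independently and uniformly in $[0,1]$. For almost every pair $x,x'$ in a common cube of level $j_m$, there is a first index $l>m$ with $\beta_{j_l}(x)\ne\beta_{j_l}(x')$. The pairs with a given $l$ have measure at most $2^{-dj_m}2^{m-l}$. For such a pair, conditioning on all coefficients except $\zeta_l$ shows that the last indicator in $Y_\varepsilon$ has expectation at most $2\varepsilon\,2^l/l^2$. Therefore

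$$\mathbb EY_\varepsilon\le\sum_{m\ge1}\frac2m\sum_{l>m}\frac1{l^2}\le\sum_{m\ge1}\frac2{m^2}<4.$$

By Fatou's lemma, the coefficients can be fixed so that $Y_\varepsilon\le4$ along a sequence $\varepsilon\to0$.

*Choice of the level set.* For each such $\varepsilon$, cover the range of $f-g$ by at most $C/\varepsilon$ disjoint intervals of length $\varepsilon$. Their preimages $A\subseteq Z^d$ satisfy

$$\sum_A\iint_{A\times A}k\le4\varepsilon,\qquad\sum_A|A|^2\ge|Z^d|^2\varepsilon/C,$$

where the second estimate is the Cauchy–Schwarz inequality. Thus one of them has positive measure, and its normalized Lebesgue measure $\mu_\varepsilon$ satisfies $\iint k\,d\mu_\varepsilon\,d\mu_\varepsilon\le C$.

Along a subsequence, the chosen intervals converge to a point $y$, and the $\mu_\varepsilon$ converge weakly to a probability measure $\mu$. Since $f-g$ is continuous on $Z^d$, this measure is supported on the compact set (11). Since $k$ is lower semicontinuous, $\iint k\,d\mu\,d\mu<\infty$.

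Let $\nu$ be the restriction of $\mu$ to a set of positive $\mu$-measure on which $\int k(x,x')\,d\mu(x')$ is bounded. Then $\nu(Q)\le Cm2^m|Q|$ for all $m$ and all $Q\in\mathcal D_{j_m}$. For an arbitrary level $j$, the index $m:=\lfloor\psi(j)\rfloor+1$ satisfies $j_m>j$. Summation over subcubes gives

$$\nu(Q)\le C(1+\psi(j))\,2^{\psi(j)}|Q|,\qquad Q\in\mathcal D_j.$$

For each $\theta>1$, the costs of all covers of $K$ are therefore bounded below by a positive constant. Hence $\operatorname{codim}_\psi K\le1$. □

## 5 Proof of Theorems 3 and 4

In this section, $f$ is the series (6) with

$$a_i:=i^{-2}2^{-\alpha i},\qquad0<\alpha\le1.\tag{12}$$

By (7), there are deterministic constants $B$ and $C$ with $|f|+1\le B$ and $\omega(f,\delta)\le C\delta^\alpha$.

Networks with arbitrary weights have no common modulus of continuity. The next lemma bounds their mean oscillation instead. The *activation pattern* of a network at $x$ is the set of hidden neurons with positive input. For a network $\Psi$ with a given bound $|\Psi|\le c$ and a dyadic cube $Q$, define $\Omega(\Psi,Q)$ as follows. If all vertices of $Q$ have the same pattern, it is the largest difference between values of $\Psi$ at these vertices. Otherwise it is $2c$.

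**Lemma 2** *Let $\Psi$ have width $N$ and depth $L$, and let $|\Psi|\le c$ on $I$. Then the oscillation of $\Psi$ on $Q$ is at most $\Omega(\Psi,Q)$, and*

$$\sum_{Q\in\mathcal D_j}|Q|\,\Omega(\Psi,Q)\le C_d\,c\,(N+1)^L2^{-j}.$$

*Proof* By induction over the layers, the points with a given pattern form a convex set on which $\Psi$ is affine. This proves the first assertion.

On a line, each layer splits each existing pattern interval into at most $N+1$ intervals. There are thus at most $R:=(N+1)^L$ pattern intervals. Give an edge of the level $j$ grid the weight $2c$ if its endpoints have different patterns, and otherwise the absolute increment of $\Psi$ along it. The weights on one grid line add up to at most $4cR$.

The number $\Omega(\Psi,Q)$ is at most the sum of the weights of the edges of $Q$. There are $d(2^j+1)^{d-1}$ grid lines, and each edge belongs to at most $2^{d-1}$ cubes. The estimate follows. □

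The following covering lemma explains the jump in (4). It uses networks with indices $n,n^q,n^{q^2},\dots$, each of which confines the exceptional set to a small fraction of what the smaller ones have left. The fractions multiply. For use in Theorem 4, the lemma allows any coupling of width and depth.

**Lemma 3** *Let $N_n\ge2$ and $L_n$ be any nondecreasing sequences with $\operatorname{Pdim}(V_{N_n,L_n})\le n^{\rho+o(1)}$, $\rho>0$. Let $v>\alpha\rho/d$ and $0<w<v$. There is a constant $c>0$, depending only on $d,\alpha,\rho,v,w$, such that the following holds almost surely. For every sequence $\Phi_m\in V_{N_m,L_m}$, every $m_0$, and all large $n$, the set*

$$K:=\{x:|f(x)-\Phi_m(x)|\le m^{-v}\text{ for all }m\ge m_0\}$$

*is covered by two families of dyadic cubes:*

*(i) cubes of levels at most $(v/\alpha)\log_2n$ whose volumes add up to at most $n^{-c}$;*

*(ii) cubes of level $j:=\lceil(L_n+1)\log_2(N_n+1)+(2v/\alpha)\log_2n\rceil$ whose volumes add up to at most $n^{-w}$.*

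*Proof* Choose $0<q<1$ with $qv>\alpha\rho/d$, then $r\in\mathbb N$ with $v(1-q^r)>w$, and then $\eta>0$ with

$$\eta<q^r(dvq/\alpha-\rho),\qquad r\eta<v(1-q^r)-w.\tag{13}$$

For large $n$ and $0\le l\le r$ put

$$n_l:=\lceil n^{q^l}\rceil,\qquad\varepsilon_l:=n^{-vq^l},\qquad i_l:=\lfloor\alpha^{-1}\log_2(1/\varepsilon_l)\rfloor,\qquad f_l:=\sum_{i<i_l}a_iF_i.$$

The levels $i_l$ decrease with $l$. Moreover, $|f-f_l|\le C_0\varepsilon_l$ and $a_{i_l}\ge\varepsilon_ln^{-o(1)}$.

For $l<r$, fix an $L^1$-net $\mathcal G_l$ of radius $\varepsilon_0^2$ for the functions $[\Phi]_B$, $\Phi\in V_{N_{n_l},L_{n_l}}$, such that $\ln\#\mathcal G_l\le n^{\rho q^l+o(1)}$. For each choice of elements $G_l\in\mathcal G_l$, define $A_r:=I$ and, for $l<r$,

$$A_l:=\{x\in A_{l+1}:|f_l(x)-G_l(x)|\le(C_0+4)\varepsilon_l\},$$

$$\Gamma_l:=\{(x,y):x\in A_{l+1},\ |y-G_l(x)|\le(2C_0+4)\varepsilon_l\}.$$

The set $\Gamma_l$ depends only on $G_l,\dots,G_{r-1}$ and on coefficients of levels below $i_{l+1}$. Apply Lemma 1 at level $i_{l+1}$ with $\tau:=n^{-\eta}$ and

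$$h:=\tau2^{di_{l+1}}\ge2^{-d}n^{q^l\,dvq/\alpha-\eta}.$$

By (13), there are at most $e^h$ possible sets $\Gamma_l$ for large $n$. The failure probabilities are summable over $n$. So almost surely, for all large $n$ and all choices of net elements, the union $H_l$ of the heavy cubes of $\Gamma_l$ has volume at most $2^{d+2}n^{-\eta}$.

Let $U_r:=I$ and $U_l:=U_{l+1}\setminus H_l$. Up to a null set, $U_l$ is a union of cubes of level $i_{l+1}$ that are not heavy for $\Gamma_l$. Also, $x\in A_l$ implies $(x,f(x))\in\Gamma_l$. Summing the reverse of (8) over these cubes gives

$$|A_l\cap U_l|\le n^{\eta+o(1)}\frac{\varepsilon_l}{\varepsilon_{l+1}}\,|A_{l+1}\cap U_{l+1}|.$$

The product telescopes, and (13) yields

$$|A_0\cap U_0|\le n^{r\eta-v(1-q^r)+o(1)}=o(n^{-w}).\tag{14}$$

Now let $(\Phi_m)$ and $m_0$ be given, and let $n$ be so large that $n_r\ge m_0$. Put $\Psi_l:=[\Phi_{n_l}]_B$, and choose $G_l$ nearest to $\Psi_l$. On $K$ one has $|f-\Psi_l|\le\varepsilon_l$. The heavy cubes belonging to this choice form family (i), with $c:=\eta/2$. Family (ii) consists of the cubes of $\mathcal D_j$ that meet $K$ and are not contained in a heavy cube. Since $j\ge i_0$, they lie in $U_0$ up to a null set.

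By Lemma 2, $\sum_{Q\in\mathcal D_j}|Q|\,\Omega(\Psi_l,Q)\le C\varepsilon_0^2$. Hence the cubes on which some $\Psi_l$ oscillates by more than $\varepsilon_0$ have total volume at most $C\varepsilon_0$. The points at which some $|\Psi_l-G_l|$ exceeds $\varepsilon_0$ have measure at most $r\varepsilon_0$. For large $n$, the oscillation of $f$ on each cube of level $j$ is at most $\varepsilon_0$.

Every other point $x$ of a cube that meets $K$ therefore satisfies

$$|f_l(x)-G_l(x)|\le C_0\varepsilon_l+\varepsilon_l+3\varepsilon_0\le(C_0+4)\varepsilon_l,\qquad0\le l<r,$$

and so belongs to $A_0$. By (14), family (ii) has volume $o(n^{-w})+O(n^{-v})\le n^{-w}$. □

*Proof (of Theorem 3 (a))* For $v\le u$, the bound (1) gives a sequence for which the set in (4) is all of $I$. For every $v$, Theorem 2 with $\psi=\psi_v$ gives a sequence for which the logarithmic codimension is at most $v$.

For the converse, choose $f$ so that Lemma 3 holds with $\rho=2\gamma+2$ for all admissible rational parameters. Let $v>u$ and $0\le\theta<v$. Take rationals with $\theta<w<v'<v$ and $v'>u$. The set in (4) is contained in the union, over $m_0$, of the sets $K$ of Lemma 3 with exponent $v'$. Here $j=O(n\ln n)$, so each $K$ has covers of logarithmic cost at most

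$$Cn^{-c}(\ln n)^\theta+Cn^{-w}(n\ln n)^\theta\to0.$$

The countable union then also has covers of arbitrarily small cost. Its logarithmic codimension is at least $\theta$, and (4) follows. □

*Proof (of Theorem 4)* For $L\ge v$, Theorem 2 with $\psi(t)=vt/L$ gives $\Delta_L\ge d-v/L$.

Choose $f$ so that Lemma 3 holds for the spaces $V_{n,L}$, $n\ge2$, with $\rho=2$, for all $L$ and all admissible rational parameters. Take rationals $0<w<v'<v$ with $v'>2\alpha/d$. With costs $|Q|^{(d-s)/d}$, the covers of Lemma 3 cost at most

$$n^{-c+sv'/\alpha}+Cn^{-w+s(L+1+2v'/\alpha)}.$$

Consequently,

$$d-\Delta_L\ge\min\Big\{\frac{c\alpha}{v'},\ \frac{w}{L+1+2v'/\alpha}\Big\}.$$

The constant $c$ does not depend on $L$. Hence $\liminf_LL(d-\Delta_L)\ge w$, and $w$ can be taken arbitrarily close to $v$. □

*Proof (of Theorem 3 (b))* Since $\gamma>0$, one has $L_n(\lfloor\log_2N_n\rfloor-1)=(1-o(1))t_n$. By concavity of $\psi$, the set $K$ of Theorem 2 lies in $X_\psi(f,(\Phi_n))$ for a suitable sequence. So codimension at most one is attained for every continuous $f$.

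For the converse, use (12) with $\alpha=1$. Fix a rational $0<\theta<1$, numbers $\eta>0$ and $\kappa$ with $\theta(1+\eta)<\kappa<1$, and an index $m_0$. Put $\varepsilon_m:=2^{-\kappa\psi(t_m)}$. By taking countable unions, it suffices to show that almost surely, for every sequence $(\Phi_m)$, the set

$$K:=\{x:|f(x)-\Phi_m(x)|\le\varepsilon_m\text{ for all }m\ge m_0\}$$

has covers of arbitrarily small cost for this $\theta$.

Define the clipped increments

$$\Psi_{m_0}:=[\Phi_{m_0}]_B,\qquad\Psi_m:=[\Phi_m-\Phi_{m-1}]_{2\varepsilon_{m-1}},\quad m>m_0.$$

The clipping is inactive on $K$, so $\sum_{m=m_0}^n\Psi_m=\Phi_n$ there. Each $\Psi_m$ can be realized with exactly $L_m+1$ layers of $2N_m$ neurons. Because $N_m\to\infty$ and $t_m/t_{m-1}\to1$,

$$(2N_m+1)^{L_m+1}\le C2^{(1+\eta)t_{m-1}}.$$

Let $j:=\lceil(1+\eta)t_n\rceil$. For $m_0<m\le n$, Lemma 2 and the Lipschitz property of $\psi$ give

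$$\sum_{Q\in\mathcal D_j}|Q|\,\Omega(\Psi_m,Q)\le C2^{-\kappa\psi(t_{m-1})-(1+\eta)(t_n-t_{m-1})}\le C\varepsilon_n.\tag{15}$$

The bound $C\varepsilon_n$ also holds for $m=m_0$, since $2^{-j}\le\varepsilon_n$.

At each vertex of the level $j$ grid, record the activation patterns of $\Psi_{m_0},\dots,\Psi_n$ and their values rounded to multiples of $2^{-j}$. The record determines each $\Omega(\Psi_m,Q)$ up to $2^{1-j}$. Let $\widetilde\Omega(\Psi_m,Q)$ be the value computed from it.

For $Q\in\mathcal D_j$, let $J_Q$ be the interval centered at the sum of the rounded values at the lowest vertex of $Q$, with radius

$$\sum_{m=m_0}^n\widetilde\Omega(\Psi_m,Q)+\varepsilon_n+C_1n2^{-j}.$$

The Lipschitz constant of $f$ has a deterministic bound. Hence a deterministic $C_1$ can be chosen so that

$$Q\cap K\ne\emptyset\quad\Longrightarrow\quad f(Q)\subseteq J_Q.\tag{16}$$

By (15), the set $\Gamma:=\bigcup_QQ\times J_Q$ satisfies $|\Gamma|\le Cn\varepsilon_n$.

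Only few such sets can occur. The $\Psi_m$ and the inputs of their neurons are polynomially many functions in $V_{2N_n,L_n+1}$, a class whose pseudo-dimension is polynomial in $n$. The record is determined by comparing each of them with at most $C2^{(d+1)j}$ given pairs of a vertex and a threshold. Since $j=O(n\ln n)$, the counting bound [18] leaves at most $\exp(n^A)$ records for some constant $A\ge1$ and large $n$. The resulting family of sets $\Gamma$ does not depend on $f$.

Apply Lemma 1 to this family with

$$i:=\Big\lceil\frac{(A+1)\log_2n}{1-\theta}\Big\rceil,\qquad\tau:=2^{-di},\qquad h:=n^A.$$

Almost surely, for all large $n$, each $\Gamma$ has at most $2^{d+2}n^A$ heavy cubes. Since $\psi(i)\le i$, their total cost is at most $Cn^A2^{-(d-\theta)i}\le C/n$.

For large $n$ one has $j\ge i$. By (16) and (8), the cubes of level $j$ that meet $K$ and lie in no heavy cube have total volume at most $|\Gamma|/(\tau a_i)\le n^C\varepsilon_n$. Concavity gives $\psi(j)\le(1+\eta)\psi(t_n)+1$, so their cost is at most

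$$2n^C\,2^{-(\kappa-\theta(1+\eta))\psi(t_n)}.$$

This tends to zero because $\psi(t_n)/\ln n\to\infty$. The first assertion follows.

It holds almost surely for each $\psi$, so one $f$ serves for all $\psi(t)=\lambda t$ with rational $0<\lambda\le1$. The sets in (5) decrease as $\lambda$ grows, which extends the upper bound $d-\lambda$ to all $\lambda$. This proves (5). □

## 6 Conclusions

Counterexamples for the bound (1) can be condensed over almost all points, but not over all sets of full dimension. A network of width $N$ and depth $L$ can read about $L\log_2N$ binary digits of an input coordinate, and on a suitable large set these digits encode the function value. This does not require extremely large weights: apart from the output bias, the parameters in Section 4 are polynomially bounded in $N$ and $L$. The set does depend on the function, so Theorem 2 makes no claim about a data set that is given in advance.

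It was observed in [7] that the uniform bound shows no advantage of depth over width. The exceptional sets do show one. By Theorem 4, their codimension is asymptotically inversely proportional to the depth, although the uniform exponent stays the same.

Three questions are not settled here. The first is the exact value of $\Delta_L$ for a given finite $L$. The second is the exact analogue of (5) for bounded width, where the constants in Theorem 2 and Lemma 2 no longer match. The third is the size of the exceptional sets for rates that improve on $n^{-u}$ only by a subpolynomial factor, i.e., inside the jump of (4).

## References

1. Achour, E.M., Foucault, A., Gerchinovitz, S., Malgouyres, F.: A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. arXiv:2206.04360 (2022)
2. Antunović, T., Burdzy, K., Peres, Y., Ruscher, J.: Isolated zeros for Brownian motion with variable drift. Electron. J. Probab. **16** (2011). arXiv:1009.3603
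3. Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A.: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. **20**(63), 1–17 (2019)
4. Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation **10**, 2159–2173 (1998)
5. Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G.: Nonlinear approximation and (deep) ReLU networks. Constr. Approx. **55**, 127–172 (2022)
6. Dickmeis, W., Nessel, R.J.: A quantitative condensation of singularities on arbitrary sets. J. Approx. Theory **43** (1985)
7. Goebbels, S.: On sharpness of an error bound for deep ReLU network approximation. Sampling Theory, Signal Processing, and Data Analysis (2022). DOI 10.1007/s43670-022-00020-y
8. Grohs, P., Klotz, A., Voigtlaender, F.: Phase transitions in rate distortion theory and deep learning. arXiv:2008.01011 (2020)
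9. Haussler, D.: Decision theoretic generalizations of the PAC model for neural net and other learning applications. Inform. and Comput. **100**, 78–150 (1992)
10. Kahane, J.P., Katznelson, Y.: Restrictions of continuous functions. Israel J. Math. **174**, 269–284 (2009)
11. Maiorov, V., Meir, R., Ratsaby, J.: On the approximation of functional classes equipped with a uniform measure using ridge functions. J. Approx. Theory **99**, 95–111 (1999)
12. Máthé, A.: Measurable functions are of bounded variation on a set of Hausdorff dimension 1/2. Bull. London Math. Soc. **45**, 580–594 (2013)
13. Matt, H., Riegler, E., Voigtlaender, F.: Maximally spread out measures and implications for phase transitions in approximation theory. arXiv:2608.30549 (2026)
14. Nagler, T.: Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693 (2026)
15. Nagler, T., Langer, S.: Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539 (2026)
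16. Nakada, R., Imaizumi, M.: Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. J. Mach. Learn. Res. **21**(174), 1–38 (2020)
17. Petersen, P., Voigtlaender, F.: Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks **108**, 296–330 (2018)
18. Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A **13**, 145–147 (1972)
19. Shen, Z., Yang, H., Zhang, S.: Optimal approximation rate of ReLU networks in terms of width and depth. J. Math. Pures Appl. **157**, 101–135 (2022)
20. Siegel, J.W.: Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. J. Mach. Learn. Res. **24** (2023). arXiv:2211.14400
21. Telgarsky, M.: Benefits of depth in neural networks. In: Proc. 29th Conference on Learning Theory, pp. 1517–1539 (2016)
22. Yang, Y.: On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901 (2024)
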